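# Arbitrarily sensitive transitions in recurrent neural networks of logarithmic size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excitable network attractors (ENAs) describe how a recurrent neural network switches between finitely many stable states under small perturbations. Fadera and Ashwin showed that a continuous time recurrent neural network with one particular activation function realises a directed graph on $N$ vertices as an ENA of arbitrarily small amplitude. They use $N$ cells for a restricted class of graphs and up to $N^2$ cells in general. We show that $17\lceil\log_2N\rceil+47$ cells suffice, for every graph without 1-cycles and every bounded non-constant $C^2$ activation function. The realisation is almost complete and robust, and its excitability thresholds can be prescribed individually to any accuracy. For each graph and each activation function, the construction gives a number of cells that is optimal up to an absolute constant factor.

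**MSC:** 34D45, 37C29, 68T07

**Keywords:** Excitable network attractor; Neural network; Almost complete; Excitability threshold

## 1. Introduction

A recurrent neural network trained on a task with finitely many states can often be understood through its stable equilibria and the transitions that inputs cause between them [1,2]. Excitable network attractors [3] make this description precise. The states are sinks, and one state is connected to another if a perturbation below a given amplitude can move the system from the first into the basin of the second. The connections form a directed graph. It is natural to ask which graphs occur, at which amplitudes, and how large the network must be.

We study these questions for the input-free continuous time recurrent neural network (CTRNN) with $M$ cells and unit time constants,

$$\dot x_i=-x_i+\sum_{j=1}^M w_{ij}\phi(x_j),\qquad i=1,\dots,M. \tag{1}$$

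The activation function $\phi$ is fixed, there are no biases, and only the matrix $W=[w_{ij}]$ may be chosen.

Call a directed graph *admissible* if it has no 1-cycles, 2-cycles or $\Delta$-cliques (triples of edges $i\to j$, $j\to k$, $i\to k$). Ashwin and Postlethwaite [4] realised admissible graphs on $N$ vertices with $N$ cells, using a piecewise affine activation that depends on the amplitude. Fadera and Ashwin [5, Theorem 3.1] removed this dependence for one smooth activation $\phi_S$. They also treat all graphs without 1-cycles using at most $N^2$ cells [5, Corollary 5.1]. For admissible graphs they obtain almost completeness when the amplitude lies in an interval whose endpoints have ratio $\sqrt2$ [5, Theorem 3.4]. They leave the extension to general sigmoids open.

Other constructions design the vector field to suit the graph. These include excitable networks [3], hierarchical excitable networks [6] and almost complete heteroclinic networks [7,8], and they all use at least one variable per vertex. Castro and Lohse [9] reach a fixed dimension for a special family of heteroclinic networks. For the related discrete time problem of simulating an $N$-state machine by threshold units, Horne and Hush [10] use $O(\sqrt N)$ units.

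We prove that $O(\log N)$ cells suffice in (1), for all graphs without 1-cycles and all smooth sigmoids. This follows from a sharper statement. If some network with $n$ cells has $N$ hyperbolic sinks, then every such graph on $N$ vertices has an almost complete realisation with $17n+30$ cells, at every small amplitude. Thus prescribing all transitions between $N$ states costs only a constant factor more cells than storing the states.

## 2. Background

Let $\Phi_t$ be the flow of a $C^1$ vector field. For an equilibrium $\xi$, write $W^s(\xi)$ and $W^u(\xi)$ for its stable and unstable sets, and $B_\delta(\xi)$ for the open Euclidean ball of radius $\delta$ about it. *Sinks* are always assumed hyperbolic. The first two definitions follow [3,5].

**Definition 2.1.** Let $\xi_1,\dots,\xi_N$ be distinct sinks, called *nodes*. For $k\ne l$ there is an *excitable connection* of amplitude $\delta$ from $\xi_k$ to $\xi_l$ if $B_\delta(\xi_k)$ meets $W^s(\xi_l)$. The infimum of such $\delta$ is the *excitability threshold* $\delta^{kl}_{\rm th}$. The *excitable network attractor* at amplitude $\delta$ is

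$$\Sigma=\bigcup_{k,l}\{\Phi_t(x):x\in B_\delta(\xi_k),\ t>0\}\cap W^s(\xi_l).$$

**Definition 2.2.** Let $G$ be a directed graph on $\{1,\dots,N\}$ without 1-cycles. Then $\Sigma$ *realises* $G$ if its excitable connections are exactly the edges $k\to l$ of $G$. The realisation is *almost complete* if, for each $k$, Lebesgue almost every point of $B_\delta(\xi_k)$ lies in $W^s(\xi_k)$ or in some $W^s(\xi_l)$ with $k\to l$.

**Definition 2.3.** The *storage number* $\nu_\phi(N)$ is the least $M$ for which (1) has at least $N$ sinks for some $W$.

Every realisation of a graph on $N$ vertices needs at least $\nu_\phi(N)$ cells.

A ball that meets two basins also meets their boundaries, so almost completeness requires control of these boundaries. We obtain it from the following structure.

**Definition 2.4.** A *frame* is a family of distinct hyperbolic equilibria $\xi_{ij}$, $1\le i,j\le N$, such that each $\xi_i:=\xi_{ii}$ is a sink and, for $i\neq j$, $\xi_{ij}$ is not a sink and

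$$W^u(\xi_{ij})\setminus\{\xi_{ij}\}\subset W^s(\xi_i)\cup W^s(\xi_j).$$

We put $U_{ij}=W^s(\xi_i)\cup W^s(\xi_j)\cup W^s(\xi_{ij})$. In particular $U_{ii}=W^s(\xi_i)$.

For $i\ne j$ the set $W^s(\xi_{ij})$ is an immersed $C^1$ manifold of positive codimension, so it has measure zero.

**Definition 2.5.** A *transition rule* on $N$ states assigns to each state $k$ a subdivision of $[-1,1]$ into finitely many closed intervals of positive length. These are labelled from left to right by pairs of states

$$(j_0,j_0),\ (j_0,j_1),\ (j_1,j_1),\ \dots,\ (j_{r-1},j_r),\ (j_r,j_r),$$

where $r\ge0$, and $0$ must lie in an interval labelled $(k,k)$. We write $I^k_{ij}$ for the union of the intervals of state $k$ with label $(i,j)$.

A label $(j,j)$ asks that a perturbation of that signed size lead to state $j$. The intervening intervals, which can be as short as we like, allow either neighbouring outcome.

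Section 3 contains the main theorem and its proof, and Section 4 estimates $\nu_\phi(N)$. Section 5 discusses limitations and open questions. Two technical lemmas are proved in the appendices.

## 3. Realisation of graphs as ENAs with few cells

From now on $N\geq 2$ and $\phi:\mathbb R\to\mathbb R$ is bounded, non-constant and $C^2$. It acts on vectors componentwise. Examples are $\tanh$, the logistic function, and the function of [5],

$$\phi_S(x)=\begin{cases}0&x\le\frac14,\\ \big(1+e^{1/\upsilon-1/(1-\upsilon)}\big)^{-1},\quad \upsilon=2x-\frac12,&\frac14<x<\frac34,\\ 1&x\ge\frac34.\end{cases}$$

In [4,5] each vertex has its own cell and each edge its own weights. With $O(\log N)$ cells there may be far more edges than weights, so a different mechanism is needed. We first couple two copies of a network with $N$ sinks so that every two states are joined through a saddle. This part does not depend on the graph. We then add oscillators that turn a perturbation of size $s$ at state $k$ into a displacement to a prescribed point $\gamma_k(s)$. The curve $\gamma_k$ visits only permitted basins, and it is encoded in the frequencies of the oscillators.

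Our main result is the following.

**Theorem 3.1.** *Let $G$ be a directed graph on $N$ vertices without 1-cycles. Choose $\theta_{kl}\in(0,1)$ for each edge $k\to l$, let $\varepsilon>0$, and put*

$$M=17\,\nu_\phi(N)+30\ \le\ 17\lceil\log_2N\rceil+47 .$$

*There are distinct points $\xi_1,\dots,\xi_N\in\mathbb R^M$ such that, for every sufficiently small $\delta>0$, some $W\in\mathbb R^{M\times M}$ gives (1) the following properties.*

1. *The $\xi_k$ are sinks, with eigenvalues independent of $\delta$.*
2. *The ENA at amplitude $\delta$ is an almost complete realisation of $G$.*
3. *For every edge, $|\delta^{kl}_{\rm th}-\theta_{kl}\delta|<\varepsilon\delta$.*

*Properties 2 and 3 also hold for all matrices near $W$, with the nodes replaced by their continuations.*

We deduce this in Section 3.1 from a statement about transition rules.

**Theorem 3.2.** *Suppose that a network (1) with $n$ cells has distinct sinks $p_1,\dots,p_N$. Fix a transition rule and put $M=17n+30$. There are points $\xi_{ij}\in\mathbb R^M$, a unit vector $\mathbf e$ and matrices $W_0,W_1$ such that the following holds for all small $\delta>0$. For $W=W_0+\delta^{-1}W_1$, the $\xi_{ij}$ form a frame of (1) with eigenvalues independent of $\delta$, and*

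$$\big\{x:\ |x-\xi_k|\le\delta,\ \ \delta^{-1}\langle x-\xi_k,\mathbf e\rangle\in I^k_{ij}\big\}\subset U_{ij}\qquad\text{for all }i,j,k. \tag{2}$$

*Moreover, on $n$ designated cells the nodes $\xi_k$ can be made as close to $p_k$ as desired.*

The proof uses three lemmas. The first says that frames survive regular perturbations, and also singular perturbations of the kind studied by Fenichel [11]. It is proved in Appendix B.

**Lemma 3.3.** *Let a $C^1$ vector field $F$ on $\mathbb R^m$ have a frame $(\xi_{ij})$, and let $K_{ij}\subset U_{ij}$ be compact. There are compact neighbourhoods $K'_{ij}$ of $K_{ij}$ and a closed ball $D$ with the following properties.*

*(a) If $\tilde F$ is sufficiently close to $F$ in $C^1(D)$, then the continuations of the $\xi_{ij}$ form a frame of $\tilde F$, whose sets $\tilde U_{ij}$ contain $K'_{ij}$.*

*(b) Let $H$ and $S$ be $C^1$ on $\mathbb R^m\times\mathbb R$, with $H(y,0)=F(y)$ and $S(\xi_{ij},0)=0$ for all $i,j$. Let $R>0$. For all large $\lambda$, the points $(\xi_{ij},0)$ form a frame of*

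$$\dot y=H(y,z),\qquad \dot z=-\lambda z+S(y,z),$$

*whose sets $\tilde U_{ij}$ contain $K'_{ij}\times[-R,R]$.*

Taking $\tilde F=F$ shows that each $U_{ij}$ is open.

The second lemma builds a frame. Let $f$ be the vector field of the $n$-cell network in Theorem 3.2. For $u,v\in\mathbb R^n$ and $c\in\mathbb R$, put $d=v-u$ and $\rho=c|d|^2$, and consider

$$\begin{aligned}\dot u&=\mu f(u)+\rho\,(\tfrac12+c)\,d,\\ \dot v&=\mu f(v)+\rho\,(\tfrac12-c)\,d,\\ \dot c&=-\mu c+\rho\,(1-c^2).\end{aligned} \tag{3}$$

When $u$ and $v$ hold different states, $c=0$ is unstable, and the sign of $c$ decides which state overwrites the other.

**Lemma 3.4.** *For all small $\mu>0$, the points $q_{ij}$ given by $(u,v,c)=(p_i,p_j,0)$ form a frame of (3). For $i\ne j$ the manifold $W^u(q_{ij})$ is one-dimensional, with one branch tending to $q_{ii}$ and the other to $q_{jj}$.*

**Proof.** The Jacobian at $q_{ij}$ is block triangular, with diagonal blocks $\mu Df(p_i)$, $\mu Df(p_j)$ and $|p_j-p_i|^2-\mu$. Hence $q_{ii}$ is a sink. For $i\ne j$ and small $\mu$, the point $q_{ij}$ is hyperbolic, and its unstable manifold is a curve transverse to the invariant hyperplane $c=0$. The system has the symmetry $(u,v,c)\mapsto(v,u,-c)$. It therefore suffices to show that the branch in $c>0$ tends to $q_{jj}$. We work in the forward invariant region $0\le c\le1$, where $\rho\ge0$.

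*A trapping region independent of $\mu$.* Since $p_j$ is a sink, there are constants $\kappa,r_j>0$ and an inner product, with norm $\|\cdot\|$, such that

$$\langle x-x',f(x)-f(x')\rangle\le-\kappa\|x-x'\|^2\quad\text{whenever }\|x-p_j\|,\|x'-p_j\|\le r_j .$$

Put $a=2+2/\kappa$ and

$$\mathcal L=\|u-p_j\|+\|v-p_j\|+2(a-c)\|d\|.$$

Note that $\dot d=\mu(f(v)-f(u))-2c\rho d$. Where $\mathcal L<r_j$, the upper right derivatives along (3) satisfy

$$D^+\big(\|u-p_j\|+\|v-p_j\|\big)\le-\mu\kappa\big(\|u-p_j\|+\|v-p_j\|\big)+2\rho\|d\|$$

and

$$\begin{aligned}D^+\big((a-c)\|d\|\big)&\le\big[\mu c-\rho(1-c^2)-(a-c)(\mu\kappa+2c\rho)\big]\|d\|\\&\le-\tfrac12\mu\kappa(a-c)\|d\|-\rho\|d\|.\end{aligned}$$

The last step uses $(a-c)\kappa\ge2$ and $1-c^2+2c(a-c)\ge1$. Thus $D^+\mathcal L\le-\frac12\mu\kappa\mathcal L$. It follows that $u,v\to p_j$, and then the third equation gives $c\to0$. So for every $\mu>0$,

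$$\{\mathcal L<r_j,\ 0\le c\le1\}\subset W^s(q_{jj}). \tag{4}$$

*Leaving the saddle.* Put $\Delta=(u-p_i,v-p_j)$. There are constants $r,L,\kappa_0>0$ such that, for all small $\mu$,

$$\dot c\ge\kappa_0c,\qquad|\dot\Delta|\le L\kappa_0\,(c+\mu|\Delta|)\qquad\text{on }\{|\Delta|\le r,\ 0<c\le r\}.$$

Until it first leaves this box, the branch is a graph over $c$ with $|d\Delta/dc|\le L(1+\mu|\Delta|/c)$. The supremum $L'$ of $|\Delta|/c$ on this piece is finite by transversality. Integration gives $L'\le L(1+\mu L')$, so $L'\le2L$ when $\mu\le1/(2L)$. Hence, for any fixed $0<c_0<\min(r,r/(2L))$, the branch passes through the compact set

$$Z=\{c=c_0,\ |\Delta|\le2Lc_0\},$$

which does not depend on $\mu$.

*Passage to the trapping region.* For $\mu=0$ and $0<c<1$, differentiation shows that

$$d_\ast=\frac{d}{1-c^2}\qquad\text{and}\qquad v_\ast=v-\frac{c\,d}{2(1+c)}$$

are constant along orbits. For small $c_0$ we have $d_\ast\ne0$ and $v_\ast=p_j+O(c_0)$ on $Z$. Since $\dot c=|d_\ast|^2c(1-c^2)^3$, each orbit from $Z$ tends to $(v_\ast,v_\ast,1)$. Fix $c_0$ so small that $\mathcal L<r_j$ at all these limits. By compactness of $Z$ and continuous dependence, every orbit from $Z$ also enters $\{\mathcal L<r_j\}$ for all small $\mu>0$. Now apply (4). □

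The third lemma generates arbitrary curves with a polynomial vector field of fixed form. Let $q\in\mathbb R^m$ and $w=(X_0,\dots,X_m,Y_0,\dots,Y_m,P,\Omega,\zeta)\in\mathbb R^{2m+5}$. Define $V(q,w)$ by

$$\begin{gathered}q_i'=\Lambda PX_i,\qquad X_i'=-\omega_i\Omega Y_i,\qquad Y_i'=\omega_i\Omega X_i\qquad(1\le i\le m),\\ X_0'=-\omega_0Y_0,\quad Y_0'=\omega_0X_0,\quad P'=\Lambda_0Y_0P^2,\quad\Omega'=\zeta\Omega,\quad\zeta'=0 .\end{gathered} \tag{5}$$

The idea of approximating arbitrary functions by integrating a sharply peaked periodic kernel against the cosine of an exponential is due to Boshernitzan [12]; see also [13]. We need a version for several curves at once, with initial data that depend affinely on the starting point.

**Lemma 3.5.** *Let $\gamma_1,\dots,\gamma_N:[-1,1]\to\mathbb R^m$ be Lipschitz, with distinct points $\gamma_k(0)$, and let $\eta>0$. There are constants in (5) and an affine map $\hat w:\mathbb R^m\to\mathbb R^{2m+5}$ such that, for each $k$, the solution with initial value $(\gamma_k(0),\hat w(\gamma_k(0)))$ exists on $[-1,1]$ and satisfies $|q(s)-\gamma_k(s)|<\eta$ there.*

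**Proof.** Let $\Lambda>0$ be a common Lipschitz constant. Take an integer $J>\sqrt m\,(1+2\Lambda)/\eta$. For $-J\le j<J$ let $s_j=(j+\frac12)/J$ be the midpoint of $T_j=[j/J,(j+1)/J]$.

Choose an affine function $\ell_0:\mathbb R^m\to\mathbb R$ for which the numbers $\ell_0(\gamma_k(0))s_j$ are nonzero and pairwise distinct. This excludes only finitely many proper subspaces of the space of affine functions. The analytic functions $t\mapsto e^{t\ell_0(\gamma_k(0))s_j}-1$ are then linearly independent, so each nontrivial rational combination of them has at most countably many zeros. We can therefore choose $\ell=t\ell_0$ so that the numbers

$$\vartheta_{kj}=e^{\ell(\gamma_k(0))s_j}-1$$

are linearly independent over $\mathbb Q$. By Kronecker's theorem, the vectors $(\omega\vartheta_{kj})_{k,j}$ with $\omega\in\mathbb R$ are dense modulo $2\pi$.

Let $\Delta_{kji}$ be the increment of the $i$th coordinate of $\gamma_k$ over $T_j$. Since $|\Delta_{kji}|\le\Lambda/J$, for each $1\le i\le m$ there is $\omega_i$ with

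$$\Big|\frac\Lambda J\cos(\omega_i\vartheta_{kj})-\Delta_{kji}\Big|<J^{-2}\qquad\text{for all }k,j. \tag{6}$$

For $\alpha>1$ put $\omega_0=2\pi J$ and $\Lambda_0=\omega_0/\sqrt{\alpha^2-1}$. Define $\hat w(q)$ by $X_i=1$ and $Y_i=0$ for $0\le i\le m$, together with $P=\sqrt{\alpha^2-1}/(\alpha+1)$ and $\Omega=\zeta=\ell(q)$. The solution of (5) then exists for all $s$, and

$$P(s)=\frac{\sqrt{\alpha^2-1}}{\alpha+\cos2\pi Js},\qquad X_i(s)=\cos\big(\omega_i(e^{\zeta s}-1)\big)\quad(1\le i\le m).$$

The function $P$ is positive and has integral $1/J$ over each $T_j$. As $\alpha\downarrow1$, this mass concentrates at $s_j$. So the increment of $q_i$ over $T_j$ tends to $(\Lambda/J)\cos(\omega_i\vartheta_{kj})$.

By (6), for $\alpha$ close to $1$ every such increment is within $J^{-2}$ of $\Delta_{kji}$. Each coordinate of $q-\gamma_k$ is then at most $1/J$ in modulus at the grid points, and it varies by at most $2\Lambda/J$ within each $T_j$. The choice of $J$ gives the result. □

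**Proof of Theorem 3.2.** Consider systems with a distinguished coordinate $\sigma$, whose unit vector is $\mathbf e_\sigma$. Say that such a system *obeys the rule* if it has a frame with

$$\xi_k+s\,\mathbf e_\sigma\in U_{ij}\qquad\text{for all }i,j,k\text{ and }s\in I^k_{ij}. \tag{7}$$

By Lemma 3.3(a), this property survives perturbations that are $C^1$-small on a large ball. We construct a system that obeys the rule and convert it into a CTRNN. There are four parts, and the parameters of each are fixed before the next begins.

**1.** *There is a system that obeys the rule.*

Fix $\mu$ as in Lemma 3.4. Write (3) as $\dot q=F_0(q)$ in the coordinates $q=(u,d,c)\in\mathbb R^m$, where $m=2n+1$. Denote the sets of its frame by $U^0_{ij}$.

For $i\neq j$, the open set $U^0_{ij}$ contains the connected set $W^u(q_{ij})\cup\{q_{ii},q_{jj}\}$. It therefore contains a polygonal path from $q_{ii}$ to $q_{jj}$. Define $\gamma_k$ on the subdivision of state $k$ as follows. It equals $q_{jj}$ on intervals labelled $(j,j)$, and it traverses this path at constant speed on intervals labelled $(i,j)$ with $i\ne j$. Then $\gamma_k$ is Lipschitz, $\gamma_k(0)=q_{kk}$, and $\gamma_k(I^k_{ij})$ is a compact subset of $U^0_{ij}$.

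Apply Lemma 3.5 with $\eta$ so small that the $\eta$-neighbourhoods of these compact sets remain in $U^0_{ij}$. For $y=(q,w)\in\mathbb R^{6n+8}$ put

$$F(y)=\big(F_0(q),\ \hat w(q)-w\big).$$

Whenever $q$ converges, $w$ converges to the image of the limit under $\hat w$. Moreover, an orbit with constant $q$ is bounded in backward time only if it is constant. Hence the points $y_{ij}=(q_{ij},\hat w(q_{ij}))$ form a frame of $F$, with sets $U^0_{ij}\times\mathbb R^{2m+5}$. Let $\Psi_k(s)$ be the orbit of $V$ with $\Psi_k(0)=y_{kk}$. By our choice of $\eta$, the compact set $K_{ij}=\bigcup_k\Psi_k(I^k_{ij})$ lies in $U^0_{ij}\times\mathbb R^{2m+5}$.

Now consider

$$\dot\sigma=-\lambda\sigma,\qquad\dot y=F(y)+\lambda\sigma V(y). \tag{8}$$

With $z=\lambda\sigma$, this is the system of Lemma 3.3(b) with $H=F+zV$ and $S=0$. For large $\lambda$ it therefore has a frame whose sets $U_{ij}$ contain $\{y\in K'_{ij},\ |\lambda\sigma|\le1\}$, where $K'_{ij}$ does not depend on $\lambda$.

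Start (8) at $\sigma=s\in I^k_{ij}$, $y=y_{kk}$. Without the term $F$, the solution would be $\bar y(t)=\Psi_k\big(s(1-e^{-\lambda t})\big)$. Let $L$ bound $|F|$ and $\|DV\|$ on the closed unit neighbourhood of $\bigcup_k\Psi_k([-1,1])$. Since $\int_0^\infty|\lambda\sigma|\,dt\le1$, Gronwall's inequality gives

$$|y(t)-\bar y(t)|\le Le^Lt\qquad\text{as long as }Le^Lt<1 .$$

At time $t=\lambda^{-1}\log\lambda$ we have $|\lambda\sigma|\le1$, and $y(t)\to\Psi_k(s)$ uniformly in $s$ as $\lambda\to\infty$. So $y(t)\in K'_{ij}$ for large $\lambda$, and (8) obeys the rule.

**2.** *The polynomial terms can be made quadratic.*

Suppose that a $C^1$ system $\dot x=E(x,\pi(x))$ obeys the rule, where $\pi$ is a scalar polynomial and $x$ includes $\sigma$. We claim that, for large $\lambda'$, so does

$$\dot x=E(x,g),\qquad\dot g=\lambda'(\pi(x)-g).$$

With $z=g-\pi(x)$, the new system is

$$\dot x=E(x,\pi(x)+z),\qquad\dot z=-\lambda'z-D\pi(x)\,E(x,\pi(x)+z).$$

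The points to be checked in (7) have $x=\xi_k+s\mathbf e_\sigma$ and $z=\pi(\xi_k)-\pi(\xi_k+s\mathbf e_\sigma)$, which is bounded independently of $\lambda'$. The claim follows from Lemma 3.3(b).

Apply this seven times to (8), introducing in turn

$$g_1\text{ for }\sigma,\quad g_2\text{ for }|d|^2,\quad g_3\text{ for }cg_2,\quad g_4\text{ for }cg_3,$$

$$g_5\text{ for }g_1P,\quad g_6\text{ for }g_1\Omega,\quad g_7\text{ for }g_5P.$$

Each substitution is made only in the equations for $q$ and $w$. Afterwards $\sigma$ occurs only in its own equation and, linearly, in the equation for $g_1$. The remaining nonlinear terms are the $2n$ functions $\phi(u_i)$ and $\phi(u_i+d_i)$, and the following $9n+13$ products.

| Products | Number |
|---|---|
| $d_i^2,\ g_3d_i,\ g_4d_i$ for $1\le i\le n$ | $3n$ |
| $cg_2,\ cg_3,\ cg_4$ | $3$ |
| $g_5X_i,\ g_6X_i,\ g_6Y_i$ for $1\le i\le m$ | $6n+3$ |
| $g_1P,\ g_1\Omega,\ g_1X_0,\ g_1Y_0,\ g_5P,\ g_7Y_0,\ g_6\zeta$ | $7$ |

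From here on let $y=(q,w,g_1,\dots,g_7)\in\mathbb R^{6n+15}$. Take $b$, $b_\ast$ and $\chi>0$ from Lemma A.1. After a constant rescaling of time, our system reads

$$\dot\sigma=-\chi\sigma,\qquad\dot y=F_1(y)+\sigma\mathbf b,$$

where $\mathbf b$ is a constant vector. Each component of $F_1$ is a linear combination of $1$, the coordinates of $y$, and the nonlinear terms just listed.

**3.** *All terms can be expressed through $\phi$.*

We use finite differences, as is standard in approximation by neural networks [14]. As $h\to0$,

$$\frac{\phi(b+hy_i)-\phi(b)}{h\phi'(b)}\to y_i,$$

$$\frac{\phi(b+hy_i+hy_j)-\phi(b+hy_i)-\phi(b+hy_j)+\phi(b)}{h^2\phi''(b)}\to y_iy_j .$$

Both limits hold in $C^1$ on compact sets, including when $i=j$. Indeed, both sides vanish at the origin, and the derivatives converge by the mean value theorem and continuity of $\phi''$.

Make these replacements in $F_1(y)+y$. The non-constant arguments of $\phi$ that occur are one affine function for each coordinate, one for each product, and the $2n$ functions $u_i$ and $u_i+d_i$. Their number is

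$$(6n+15)+(9n+13)+2n=17n+28 .$$

Collect them in a vector $\beta+Ay$. The matrix $A$ is injective, because it contains $h$ times the identity as a block. For small $h$ we obtain a system

$$\dot\sigma=-\chi\sigma,\qquad\dot y=-y+C\phi(\beta+Ay)+\mathbf a+\sigma\mathbf b \tag{9}$$

that obeys the rule. Its frame lies in $\sigma=0$. The $u$-coordinates of its nodes tend to $p_k$ as $h\to0$.

**4.** *System (9) embeds in a CTRNN with arbitrarily high sensitivity.*

As in Funahashi and Nakamura [15], we take the arguments of $\phi$ as cell states $x\in\mathbb R^{17n+28}$. Two further cells $x_\pm$ supply both the biases and the variable $\sigma$:

$$\begin{aligned}\dot x_\pm&=-x_\pm+\frac{b_\ast}{\phi(b_\ast)}\,\phi(x_\pm),\\ \dot x&=-x+AC\phi(x)+(\beta+A\mathbf a)\frac{\phi(x_+)}{\phi(b_\ast)}+A\mathbf b\,\frac{\phi(x_+)-\phi(x_-)}{\sqrt2\,\delta\,\phi'(b_\ast)} .\end{aligned} \tag{10}$$

This has the form (1), with $17n+30$ cells and $W=W_0+\delta^{-1}W_1$.

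Introduce coordinates $\sigma,\tau$ by $x_\pm=b_\ast+\delta(\tau\pm\sigma)/\sqrt2$. In the coordinates $(\sigma,\tau,x)$, as $\delta\to0$, system (10) converges in $C^1$ on compact sets to

$$\dot\sigma=-\chi\sigma,\qquad\dot\tau=-\chi\tau,\qquad\dot x=-x+\beta+A\big(C\phi(x)+\mathbf a+\sigma\mathbf b\big). \tag{11}$$

Write $x=\beta+Ay+x^\perp$, with $x^\perp$ orthogonal to the range of $A$. Then (11) gives $\dot x^\perp=-x^\perp$, and on the invariant subspace $\{\tau=0,\ x^\perp=0\}$ it reduces to (9). The transverse variables decay exponentially. So the frame equilibria of (9) remain hyperbolic, and their unstable manifolds lie in this subspace. They therefore form a frame $(0,0,x_{ij})$ of (11). Since $\tau$ does not affect the other variables, (7) gives

$$\{\sigma\in I^k_{ij},\ |\tau|\le1,\ x=x_{kk}\}\subset U_{ij}.$$

The points $(0,0,x_{ij})$ are also equilibria of (10) for every $\delta$, so they are their own continuations. By Lemma 3.3(a), for small $\delta$ they form a frame of (10), and for this frame

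$$\{\sigma\in I^k_{ij},\ |\tau|\le1,\ |x-x_{kk}|\le\delta\}\subset U_{ij}.$$

In the original coordinates the frame is $\xi_{ij}=(b_\ast,b_\ast,x_{ij})$. Put $\mathbf e=(1,-1,0,\dots,0)/\sqrt2$. A point within distance $\delta$ of $\xi_k$ has $|\tau|\le1$ and $|x-x_{kk}|\le\delta$, and its displacement along $\mathbf e$ is $\delta\sigma$. This proves (2).

The Jacobian at $\xi_{ij}$ is block triangular. Its diagonal blocks are $-\chi$, $-\chi$ and $-I+AC\operatorname{diag}\phi'(x_{ij})$, none of which depends on $\delta$. The designated cells are those corresponding to $u_1,\dots,u_n$. □

### 3.1. Almost complete realisations with prescribed thresholds

**Proof of Theorem 3.1.** The inequality for $M$ follows from Proposition 4.1 below.

For each $k$, choose pairwise disjoint closed intervals $T_{kl}\subset(0,1)$ of positive length, one for each edge $k\to l$, with all points of $T_{kl}$ within $\varepsilon/2$ of $\theta_{kl}$. Cut $T_{kl}$ into thirds, labelled $(k,l)$, $(l,l)$ and $(l,k)$. Label the closures of the remaining parts of $[-1,1]$ by $(k,k)$. This is a transition rule. Apply Theorem 3.2 with $n=\nu_\phi(N)$, which gives property 1.

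By (2), every point of $B_\delta(\xi_k)$ converges to $\xi_k$, or to one of $\xi_l$, $\xi_{kl}$, $\xi_{lk}$ for some edge $k\to l$. So there are no connections outside $G$. The stable manifolds of $\xi_{kl}$ and $\xi_{lk}$ have measure zero, so almost every point converges to a permitted node.

Let $s$ be the midpoint of $T_{kl}$. Then $\xi_k+\delta s\mathbf e\in B_\delta(\xi_k)\cap W^s(\xi_l)$. So each edge is realised, and $\delta^{kl}_{\rm th}\le(\theta_{kl}+\varepsilon/2)\delta$. Conversely, if $x\in B_\delta(\xi_k)\cap W^s(\xi_l)$, then (2) forces $\delta^{-1}\langle x-\xi_k,\mathbf e\rangle\in T_{kl}$. Hence $|x-\xi_k|\ge(\theta_{kl}-\varepsilon/2)\delta$. This proves properties 2 and 3.

Finally, the sets on the left of (2) are compact. By Lemma 3.3(a), (2) holds for the continued frame of every nearby matrix, and the same argument applies. □

**Corollary 3.6.** *Let $G$ and $M$ be as in Theorem 3.1, and let $R>1$. For every small $\delta$, a single network (1) with $M$ cells realises $G$ almost completely at every amplitude in $[\delta/R,\delta]$.*

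**Proof.** Take $\theta_{kl}=\varepsilon=1/(2R)$. Every edge then has threshold below $\delta/R$. Shrinking the balls creates no new connections and preserves almost completeness. □

Thus the ratio $\sqrt2$ in [5, Theorem 3.4] can be replaced by any number, for any graph without 1-cycles, with a number of cells that does not depend on the ratio.

**Remark.** The weights in (10) grow as $\delta\to0$. This is unavoidable under property 1 of Theorem 3.1 if $G$ has an edge. Otherwise the matrices would converge along some sequence $\delta\to0$. Each $\xi_k$ would be a sink of the limit, so its basin would contain a fixed ball for all nearby matrices, and the thresholds could not tend to zero. In [5] the weights stay bounded, and the nodes instead approach saddle–node bifurcations.

## 4. The number of cells

**Proposition 4.1.** *We have $\nu_\phi(N)\le\lceil\log_2N\rceil+1$ and $\nu_{\phi_S}(N)\le\lceil\log_2N\rceil$.*

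**Proof.** The cell $\dot x=-x+\phi_S(x)$ has sinks at $0$ and $1$. So $n$ uncoupled copies have at least $2^n$ sinks.

For general $\phi$, choose $x_0$ with $\phi'(x_0)\neq0$ and put $\psi(x)=x-2\phi(x)/\phi'(x_0)$. Then $\psi'(x_0)=-1$, and $\psi(x)\to\pm\infty$ as $x\to\pm\infty$. By Sard's theorem, $\psi$ has a regular value $\beta$ that is attained at a point where $\psi'<0$. The smallest and largest solutions of $\psi=\beta$ have $\psi'>0$, so they lie on either side of that point. They are two sinks of

$$\dot x=-x+2\phi(x)/\phi'(x_0)+\beta .$$

Take $n$ copies of this cell, and replace $\beta$ by $\beta\phi(x_+)/\phi(b_\ast)$ for one further cell $x_+$ as in (10). The Jacobian is triangular, so this network of $n+1$ cells has at least $2^n$ sinks. □

For lower bounds we use two published estimates.

- **Basu, Pollack and Roy [16].** Consider $s$ polynomials of degree at most $d$ on $\mathbb R^n$. The sets on which they have prescribed signs in $\{-,0,+\}$ have altogether at most $\sum_{j=0}^n\binom sj4^jd(2d-1)^{n-1}\le5^s(2d)^n$ connected components.
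- **Khovanskii [17].** Consider $p$ equations in $p$ real unknowns. Suppose each is polynomial of degree at most $d$ in the unknowns and in the exponentials of $n$ linear forms. Then there are at most $2^{n(n-1)/2}d^p(1+pd)^n$ nondegenerate solutions.

**Proposition 4.2.** *If $\phi$ is semialgebraic, then $\nu_\phi(N)\ge c_\phi\log N$ for some $c_\phi>0$. If $\phi$ is logistic, $\tanh$ or $\phi_S$, then $\nu_\phi(N)\ge c\sqrt{\log N}$ for some $c>0$.*

**Proof.** Under $z=\phi(x)$ and $x=Wz$, the equilibria of an $n$-cell network correspond to the solutions of $z=\phi(Wz)$. Sinks give nondegenerate solutions, since $\det(I-W\Gamma)=\det(I-\Gamma W)$ for $\Gamma=\operatorname{diag}\phi'(x)$.

Suppose the graph of $\phi$ is described by the signs of $s_0$ polynomials of degree at most $d$. Then the solution set is described by the signs of $s_0n$ polynomials in $z$ of degree at most $d$. Each isolated solution is a connected component of one sign set. Hence $N\le(2d\cdot5^{s_0})^n$.

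For the logistic function and $\tanh$, clearing denominators gives $n$ equations of degree two with $n$ exponentials. Hence $N\le2^{O(n^2)}$.

For $\phi_S$, distinguish the $3^n$ ways of placing the coordinates $(Wz)_i$ in the three pieces of its definition. On the outer pieces $\phi_S'=0$, and the equation is $z_i=0$ or $z_i=1$. On the middle piece put $\upsilon_i=2(Wz)_i-\frac12$, introduce an unknown $t_i$, and use the equations

$$z_i(1+e^{t_i})=1,\qquad t_i\upsilon_i(1-\upsilon_i)=1-2\upsilon_i .$$

Nondegeneracy is preserved because $\upsilon_i(1-\upsilon_i)\ne0$. There are at most $2n$ unknowns and the degrees are at most three. Again $N\le2^{O(n^2)}$. □

Theorem 3.1 and these propositions give the following.

**Corollary 4.3.** *Let $M_\phi(G)$ be the least number of cells with which (1) realises $G$ at some amplitude. For every graph $G$ on $N$ vertices without 1-cycles,*

$$\nu_\phi(N)\le M_\phi(G)\le17\,\nu_\phi(N)+30 .$$

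*If $\phi$ is semialgebraic, for example $\phi(x)=\frac12\big(1+x/\sqrt{1+x^2}\big)$, then $M_\phi(G)=\Theta(\log N)$ uniformly in $G$.*

## 5. Discussion and future directions

Up to a constant factor, the number of cells needed to realise a graph depends only on the activation function and the number of vertices. Requiring high sensitivity, almost completeness or approximately prescribed thresholds does not change this order. For $\phi_S$ we use at most $17\lceil\log_2N\rceil+30$ cells. This is less than the general bound $N^2$ of [5] for $N\ge10$, and less than $N$ for $N\ge167$. Every graph on a million vertices without 1-cycles is realised with at most $370$ cells.

Theorem 3.1 also gives a realisation theorem for all smooth sigmoids, as asked for in [5], although with weights of a different form. If Theorem 3.2 is applied to the bistable cells of Proposition 4.1, the nodes carry binary patterns on the designated cells, and their separation is bounded below independently of $G$ and $\delta$.

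The saving in cells has a cost. The graph is stored in the precise values of a few weights, and Kronecker's theorem as used here gives no bound on their size. We also have no quantitative estimates for the permitted range of $\delta$ or for the tolerance to weight errors. Some loss of tolerance is inevitable, since $M^2$ weights must distinguish $2^{N(N-1)}$ graphs. For small admissible graphs the construction of [5] remains smaller and simpler.

Several questions remain open. One is the best trade-off between the number of cells and the size and precision of the weights. Another is whether $O(\log N)$ cells suffice when, as $\delta\to0$, the weights must stay bounded and the nodes must stay apart. Our proof uses equal time constants and a point where $\phi''\ne0$, so it does not cover prescribed unequal time constants or the piecewise affine activation of [4]. Finally, for $\tanh$, the logistic function and $\phi_S$, Section 4 does not determine the growth of $\nu_\phi(N)$. By Corollary 4.3, any better estimate for the number of sinks transfers directly to the realisation of every graph.

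## Appendix A. Properties of activation functions

**Lemma A.1.** *Let $\phi$ be bounded, non-constant and $C^2$. There are $b,b_\ast\in\mathbb R$ such that*

$$\phi'(b)\phi''(b)\ne0,\qquad\phi(b_\ast)\phi'(b_\ast)\ne0,\qquad\chi:=1-\frac{b_\ast\phi'(b_\ast)}{\phi(b_\ast)}>0 .$$

**Proof.** If $\phi'\phi''$ vanished identically, then $(\phi')^2$ would be constant and $\phi$ would be affine. This is impossible, so $b$ exists.

Since $\phi^2$ is not constant, there is $x_0$ with $\phi(x_0)\phi'(x_0)\ne0$. Put $\psi(x)=x\phi'(x)/\phi(x)$. If $\psi(x_0)<1$, take $b_\ast=x_0$. Otherwise $x_0\ne0$, and after replacing $\phi(x)$ by $\phi(-x)$ if necessary we may assume $x_0>0$. As long as $\psi>\frac12$ to the right of $x_0$, integration gives $|\phi(x)|\ge|\phi(x_0)|\sqrt{x/x_0}$. In particular $\phi$ stays away from zero there. Since $\phi$ is bounded, $\psi$ must reach $\frac12$, and we take $b_\ast$ to be the first such point. □

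## Appendix B. Persistence of frames

**Proof of Lemma 3.3.** We use the inertia theorem [18]. It states that if $Q$ is symmetric and $\langle Qv,Jv\rangle>0$ for all $v\ne0$, then $J$ is hyperbolic, and its unstable dimension equals the number of positive eigenvalues of $Q$.

**1.** *The dynamics near each equilibrium is controlled uniformly.*

Let $\xi$ belong to the frame. Solving Lyapunov's equation on the stable and unstable subspaces gives a symmetric $Q$ with $\langle Qv,DF(\xi)v\rangle\ge3|v|^2$. It is negative definite if $\xi$ is a sink. Fix $r>0$ so that the closed balls $\bar B_r(\xi)$ are disjoint and $\langle Qv,DF(y)v\rangle\ge2|v|^2$ on each of them.

In case (a), put $\mathcal N=\bar B_r(\xi)$ and $\tilde Q=Q$, and let $\tilde\xi$ be the continuation of $\xi$.

In case (b), write $\tilde F$ for the extended vector field. Put $\mathcal N=\bar B_r(\xi)\times[-r',r']$, $\tilde Q=\operatorname{diag}(Q,-1)$ and $\tilde\xi=(\xi,0)$. For small $r'$ there is $L$, independent of $\lambda$, such that on $\mathcal N$

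$$\big\langle\tilde Q(v,v'),D\tilde F\,(v,v')\big\rangle\ge\tfrac32|v|^2-L|v||v'|+(\lambda-L)|v'|^2 .$$

In both cases, for $\tilde F$ close to $F$ or for $\lambda$ large, we therefore have $\langle\tilde Qv,D\tilde Fv\rangle\ge|v|^2$ for all $v$, throughout the convex set $\mathcal N$. By the inertia theorem, $\tilde\xi$ is hyperbolic with the same unstable dimension as $\xi$. Along orbits in $\mathcal N$,

$$\frac d{dt}\big\langle\tilde Q(x-\tilde\xi),x-\tilde\xi\big\rangle\ge2|x-\tilde\xi|^2 .$$

If a forward or backward half-orbit stays in $\mathcal N$, then $|x-\tilde\xi|^2$ is integrable along it. Its velocity is bounded, so it converges to $\tilde\xi$. By monotonicity of the quadratic form, the only full orbit in $\mathcal N$ is $\tilde\xi$. These conclusions apply in particular to $F$ itself.

**2.** *Approximate orbits of $F$ end near the frame.*

An *$\eta$-orbit* is a $C^1$ curve $y:[0,T)\to\mathbb R^m$, $T\le\infty$, with $|\dot y-F(y)|\le\eta$. Let $Z$ be a subset of the frame. Call a point *$Z$-captured* if there are a neighbourhood $O$ of it, a bounded set and an $\eta>0$ with the following property. Every $\eta$-orbit starting in $O$ stays in the bounded set and, if $T=\infty$, eventually stays in $B_r(\xi)$ for some $\xi\in Z$.

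The $Z$-captured points form an open set. On a compact subset of it, $\eta$ and the bounded set can be chosen uniformly. By Gronwall's inequality, a point is $Z$-captured if some point of its forward $F$-orbit is.

A sink $\xi_i$ is $\{\xi_i\}$-captured, because a small ellipsoid defined by $-Q$ traps $\eta$-orbits for small $\eta$. Hence every point of $W^s(\xi_i)$ is $\{\xi_i\}$-captured.

Now let $\xi=\xi_{ij}$ with $i\ne j$. Let $E$ be the compact set of points of $\partial B_r(\xi)$ whose backward $F$-orbit stays in $\bar B_r(\xi)$. By part 1, $E\subset W^u(\xi)\setminus\{\xi\}$. So $E$ has a compact neighbourhood $E'\subset W^s(\xi_i)\cup W^s(\xi_j)$. We claim that, for small $r_0\in(0,r)$ and small $\eta$,

$$\text{every $\eta$-orbit starting in $B_{r_0}(\xi)$ stays in $B_r(\xi)$ or meets $E'$.} \tag{B.1}$$

Otherwise there is a sequence of $\eta_\iota$-orbits $y_\iota$, with $\eta_\iota\to0$ and $y_\iota(0)\to\xi$, that first reach $\partial B_r(\xi)$ at times $T_\iota$ and at points outside $E'$. Gronwall's inequality gives $T_\iota\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $y_\iota(T_\iota+\cdot)$ converges locally uniformly to a backward $F$-orbit in $\bar B_r(\xi)$. Its endpoint lies in $E$ but is a limit of points outside $E'$, which is a contradiction.

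By (B.1), $\xi_{ij}$ is $\{\xi_i,\xi_j,\xi_{ij}\}$-captured. Hence so is every point of $U_{ij}$.

**3.** *Orbits of the perturbed systems are approximate orbits.*

Choose a compact neighbourhood $K'_{ij}$ of $K_{ij}$ and a compact neighbourhood $K''_{ij}$ of $K'_{ij}$, both consisting of $\{\xi_i,\xi_j,\xi_{ij}\}$-captured points. Choose one $\eta$ that works for all the sets $K''_{ij}$, all the sets $E'$, and (B.1). Choose a closed ball $D$ whose interior contains the balls $\bar B_r(\xi)$ and the closures of all the associated bounded sets.

In case (a), require also that $|\tilde F-F|\le\eta$ on $D$, and that $\tilde\xi_{ij}\in B_{r_0}(\xi_{ij})$ for $i\neq j$. An orbit of $\tilde F$ starting in $K''_{ij}$ is an $\eta$-orbit while it is in $D$, so it never reaches $\partial D$. By parts 2 and 1, it converges to $\tilde\xi_i$, $\tilde\xi_j$ or $\tilde\xi_{ij}$.

A non-constant orbit in $W^u(\tilde\xi_{ij})$ lies in $B_{r_0}(\xi_{ij})$ at all sufficiently negative times. By part 1 it cannot remain in $\mathcal N$ for all time. By (B.1) it meets $E'$, and so it converges to $\tilde\xi_i$ or $\tilde\xi_j$. This proves (a).

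In case (b), choose $0<r''\le\min(r',R)$ with $|H(y,z)-F(y)|\le\eta$ on $D\times[-r'',r'']$. The functions $H$ and $S$ are bounded on $D\times[-R,R]$. So for large $\lambda$,

$$\frac{d|z|}{dt}\le-\frac\lambda2|z|\qquad\text{when }y\in D\text{ and }r''\le|z|\le R .$$

An orbit from $K'_{ij}\times[-R,R]$ therefore enters the slab $|z|\le r''$ in time $O(1/\lambda)$, while $y$ is still in $K''_{ij}$. It cannot leave the slab while $y\in D$, and in the slab $y$ is an $\eta$-orbit. As in case (a), $y$ never reaches $\partial D$, and the orbit converges to one of the three equilibria.

A non-constant orbit in $W^u(\tilde\xi_{ij})$ lies in $B_{r_0}(\xi_{ij})\times[-r'',r'']$ at all sufficiently negative times. It must leave $\mathcal N$, and can do so only by $y$ leaving $\bar B_r(\xi_{ij})$. By (B.1), $y$ meets $E'$, so the orbit converges to $\tilde\xi_i$ or $\tilde\xi_j$. This proves (b). □
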